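# A Volume Based Convergence Proof for the Phuong–Tuy Method of Nonconvex Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Phuong and Tuy for their adaptive branch and bound method in quadratic minimization over a polyhedron. A single comparison of volumes replaces the analysis of nested rectangles and their limits. Under the standing assumptions of the method, the proof covers bounded polyhedra with any optimal solutions of the bounding linear programs, and unbounded polyhedra with basic optimal solutions. In both cases it also shows that $O(\varepsilon^{-m})$ iterations suffice for tolerance $\varepsilon$, where $m$ is the number of products in the objective. For unbounded polyhedra with arbitrary optimal solutions, an example shows that the theorem is false.

## 1. Introduction

The subject of this note is the generalized multiplicative program

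$$F^*=\inf\{F(x)\mid x\in D\},\qquad F(x)=f_0(x)+\sum_{i=1}^m f_i(x)g_i(x), \tag{MP}$$

where $D\subset R^n_+$ is a nonempty polyhedron and all $f_i,g_i$ are affine. Every quadratic objective can be written in this form. The problem is NP-hard already for $m=1$ [4], a case for which finite parametric methods exist [2, 7]. For general $m$, Phuong and Tuy [5] gave a method that branches on rectangles in $R^m$. Their main result [5, Theorem 1] asserts that the method stops for every tolerance $\varepsilon>0$, and that in an infinite run all cluster points of the incumbents are optimal.

The difficulty lies in the adaptive subdivision. A rectangle is cut at a place dictated by its linear program, so nested rectangles need not shrink to a point. The proof in [5] takes the standard route for such subdivisions (see [8]). It extracts an infinite nested sequence of rectangles, then a subsequence with a fixed cutting direction, then a convergent subsequence of solutions. It next applies a lemma on limits of cutting points [8, Lemma 5.4] and transfers optimality to a limiting linear program.

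Our purpose is to show that these steps can all be omitted. While the gap between the bounds is large, each cut leaves a large margin on both sides. If the same cuts are made in a fixed cube, no piece is ever thin, and so there cannot be many pieces. This gives one inequality, which contains both assertions of the theorem and a rate of convergence.

Counting regions by volume is a familiar device. It appears in the analysis of subdivision algorithms [1], of longest edge simplicial bisection for multiplicative programs [9], and of polyblock approximation [6]. Iteration estimates are also known for another branch and bound method in quadratic programming [3]. The algorithm below is that of [5], and Proposition 1 is the usual branch and bound invariant. What is added here is the observation that the volume count applies to the adaptive rule of [5], although the reduced rectangles of that method may themselves be arbitrarily thin.

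One qualification is necessary. The paper [5] allows $D$ to be unbounded, does not say which optimal solution of a linear program is to be used, and takes convergent subsequences of these solutions without justifying their existence. We prove that the selected solutions stay bounded when they are basic, as those of the simplex method are. If $D$ is unbounded and the choice is entirely free, both assertions of the theorem can fail.

Sec. 2 recalls the bounds, and Sec. 3 contains the algorithm and the proof. Sec. 4 is needed only for unbounded $D$. Sec. 5 gives the counterexample and shows that the exponent $m$ is sharp.

## 2. Linear Bounds over Rectangles

Write $f=(f_1,\dots,f_m)$ and $g=(g_1,\dots,g_m)$. As in [5], we assume throughout that

$$g_i(x)>0\quad\forall x\in D,\qquad a_i:=\inf_{x\in D}f_i(x)>-\infty\qquad(i=1,\dots,m). \tag{1}$$

Let $b_i=\sup_{x\in D}f_i(x)$, which may be $+\infty$. For a rectangle $M=[p,q]\subset[a,b]$ put $D_M=\{x\in D\mid p\le f(x)\le q\}$ and

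$$\beta(M)=\min\{f_0(x)+\langle p,g(x)\rangle\mid x\in D_M\}, \tag{LP$_M$}$$

with $\beta(M)=+\infty$ if $D_M=\emptyset$. This is the bound called $\beta_1(M)$ in [5]. By (1),

$$F(x)\ge\beta(M)\qquad\forall x\in D_M. \tag{2}$$

The method presupposes that (LP$_M$) has an optimal solution for $M=[a,b]$, since otherwise its first step cannot be carried out. Every feasible (LP$_M$) is then bounded below, because $p\ge a$, and hence solvable.

To *reduce* $M$ is to replace each $p_i$ and $q_i$ by the infimum and supremum of $f_i$ on $D_M$, when $D_M\neq\emptyset$. We use only that reduction replaces $M$ by a subrectangle with the same set $D_M$.

## 3. Convergence of the Branch and Bound Method

**Algorithm 1** ([5], with tolerance $\varepsilon\ge0$).

*Step 0.* Open a list containing only $M_1=[a,b]$, and put $k=1$.

*Step 1.* For each new rectangle $M$, compute $\beta(M)$ and, if it is finite, an optimal solution $x^M$ of (LP$_M$). Let the incumbent $\bar x^k$ be a point with least value of $F$ among the $x^M$ found so far. Put $U_k=F(\bar x^k)$.

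*Step 2.* Remove from the list all $M$ with $\beta(M)\ge U_k-\varepsilon$. If none is left, stop.

*Step 3.* Take a listed rectangle $M_k=[p^k,q^k]$ with least $\beta$, and put

$$x^k=x^{M_k},\qquad y^k=f(x^k),\qquad \delta_k=\max_i\,(y^k_i-p^k_i).$$

For an index $i_k$ attaining this maximum, cut $M_k$ by the hyperplane $y_{i_k}=p^k_{i_k}+\delta_k/2$.

*Step 4.* Reduce the two parts and list them in place of $M_k$. Increase $k$ by one and return to Step 1.

The formula for the incumbent in [5] displays only the new rectangles. We give "updating the incumbent" its usual meaning, in which the old point is kept if it is better. Thus $U_k$ is nonincreasing.

**Proposition 1.** *If the algorithm stops at iteration $k$, then $U_k\le F^*+\varepsilon$. Otherwise $\beta(M_k)\le F^*$.*

*Proof.* Cutting and reducing lose no feasible point. So each $x\in D$ lies in $D_M$ for some $M$ that either was removed at an iteration $j\le k$ or is still listed after Step 2. In the first case (2) gives $F(x)\ge U_j-\varepsilon\ge U_k-\varepsilon$, which proves the first assertion. If the algorithm goes on, then $U_k-\varepsilon>\beta(M_k)$, while in the second case $F(x)\ge\beta(M)\ge\beta(M_k)$. ∎

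**Theorem 1.** *Suppose that the points $x^k$ form a bounded set. This holds if $D$ is bounded and, by Proposition 2 below, for every $D$ if Step 1 returns basic optimal solutions. Choose $L$ and $G$ such that $f_i(x^k)-a_i\le L$ for all $i,k$ and $\sum_i g_i(x^k)\le G$ for all $k$. Then at every iteration $k$ at which the algorithm does not stop,*

$$\max\{\varepsilon,\ F(\bar x^k)-F^*\}\ \le\ \frac{2GL}{(k+1)^{1/m}}. \tag{3}$$

*Consequently an infinite run forces $\varepsilon=0$, and every cluster point of its incumbents $\bar x^k$ solves* (MP).

*Proof.* Let $j\le k$. Since $M_j$ survived Step 2, we have $\varepsilon<U_j-\beta(M_j)$. Also $\beta(M_j)\le F^*$ and $U_k\le U_j\le F(x^j)$. Hence

$$\max\{\varepsilon,\ U_k-F^*\}\le F(x^j)-\beta(M_j)=\langle y^j-p^j,\,g(x^j)\rangle\le G\delta_j. \tag{4}$$

Put $h=\frac12\min_{j\le k}\delta_j$. The cube $C=\prod_i[a_i,a_i+L]$ contains all $p^j$ and $y^j$, because $a\le p^j\le y^j$. In particular $L\ge h$.

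Now repeat the first $k$ cuts in $C$, without reducing or removing anything. That is, give $M_1$ the *cell* $C$. When $M_j$ is cut, cut its cell by the same hyperplane and give each child the piece on its side. By induction, the cell of a rectangle $M$ contains $M\cap C$.

The cell of $M_j$ therefore contains $p^j$ and $y^j$. These points lie on opposite sides of the $j$th hyperplane, each at distance $\delta_j/2\ge h$ from it. So no cut creates an edge shorter than $h$. After $k$ cuts, $C$ is tiled by $k+1$ cells with all edges at least $h$, and thus

$$(k+1)h^m\le L^m.$$

Taking $j$ with $\delta_j=2h$ in (4) gives (3).

In an infinite run, (3) yields $\varepsilon=0$ and $F(\bar x^k)\to F^*$. Since $D$ is closed and $F$ is continuous, every cluster point of $\{\bar x^k\}$ is optimal. ∎

*Remark 1.* Under the hypothesis of Theorem 1, the number of iterations for $\varepsilon>0$ is at most $\max\{1,(2GL/\varepsilon)^m\}$. For bounded $D$ one may take $L=\max_i(b_i-a_i)$ and $G=\max_{x\in D}\sum_i g_i(x)$.

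*Remark 2.* For bounded $D$ and these constants, each cell contains its rectangle. Halving a longest edge of $M_j$ also leaves at least $\delta_j/2$ on each side. The same proof therefore covers standard bisection and the hybrid rule of [5, Remarks 5 and 6].

## 4. Bounded Iterates when $D$ is Unbounded

A basic solution of (LP$_M$) is a vertex of $D_M$. Since $D\subset R^n_+$, every solvable (LP$_M$) has an optimal vertex.

**Proposition 2.** *If every $x^M$ is a vertex of $D_M$, then $\|x^k\|$ is bounded by a constant depending only on the data of* (MP).

*Proof.* An affine function that is bounded below on a polyhedron attains its infimum there. So by (1) there is $\gamma>0$ with $g_i\ge\gamma$ on $D$ for all $i$. Proposition 1 gives

$$F^*\ge\beta(M_k)=f_0(x^k)+\langle a,g(x^k)\rangle+\langle p^k-a,g(x^k)\rangle\ge\beta(M_1)+\gamma\sum_i(p^k_i-a_i).$$

Thus the corners $p^k$ are bounded.

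Follow the chain of ancestors from $M_1$ to $M_k$. Let $I_k$ be the set of directions $i$ in which this chain passes at least once to the lower side of a cut, and let $t^k_i$ be the lowest level of such a cut. Reduction does not change $D_M$, and the constraints from upper sides are implied by $f(x)\ge p^k$. Hence

$$D_{M_k}=\{x\in D\mid f(x)\ge p^k,\ \ f_i(x)\le t^k_i\ \ (i\in I_k)\}. \tag{5}$$

The vertex $x^k$ solves $n$ linearly independent equations taken from the constraints in (5), and only finitely many coefficient matrices can occur. A bound on the $t^k_i$ therefore gives a bound on $x^k$.

We obtain these bounds by induction on $|I_k|\le m$. If $I_k=\emptyset$, there is no $t^k_i$ to bound. For $i\in I_k$, let $M_j$ be the first ancestor at which the chain takes the lower side in direction $i$. Then $a_i\le t^k_i\le f_i(x^j)$ and $I_j\subset I_k\setminus\{i\}$. The induction hypothesis bounds $x^j$, and hence $t^k_i$. ∎

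## 5. Examples

*Example 1* (arbitrary optimal solutions on an unbounded polyhedron). Let

$$D=[0,1]^2\times R^3_+,\qquad f_0=x_5,\qquad f_i=x_i,\quad g_i=1+x_{i+2}\quad(i=1,2).$$

The standing assumptions of [5] hold, and $F^*=0$. (The variable $x_5$ serves only to exclude the identically zero objective discussed in [5, Remark 4].) Reduction has no effect, and $\beta([p,q])=p_1+p_2$.

For $M_1=[0,1]^2$, return the optimal solution $(1,1,0,0,0)$, at which $F=2$. For any later rectangle $[p,q]$ with $q_1,q_2>0$ and some $p_i=0$, fix one such $i$. Return the point with $(x_1,x_2)=q$, $x_{i+2}=2/q_i$ and the other coordinates zero. This point is optimal for (LP$_M$) and has $F>2$.

Let $0\le\varepsilon<2$. By induction, the selected rectangle has the form $[0,q^k]$ with $q^k_1,q^k_2>0$, and $y^k=q^k$. Indeed, both halves of such a rectangle are of the kind just described, so the incumbent does not change. The lower half has bound $0<2-\varepsilon$ and all other listed rectangles have positive bounds, so it survives and is selected next.

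The run is therefore infinite even for $\varepsilon=1$. For $\varepsilon=0$, the only cluster point of the incumbents is $(1,1,0,0,0)$, which is not optimal. So the hypothesis of Theorem 1 cannot simply be dropped.

*Example 2* (sharpness). Let $D=[0,1]^m$, $f_i=x_i$, $g_i=1$ and $f_0=-\sum_i x_i$, and take $0<\varepsilon<m$. Then $F\equiv0$, and we may take $L=1$ and $G=m$. Reduction has no effect, and $\beta([p,q])=-\sum_i(q_i-p_i)$.

A rectangle is removed only if $\sum_i(q_i-p_i)\le\varepsilon$. By the inequality of arithmetic and geometric means, its volume is then at most $(\varepsilon/m)^m$. If the algorithm stops at iteration $N$, the $N$ removed rectangles tile the unit cube, so $N\ge(GL/\varepsilon)^m$. The estimate in Remark 1 is thus sharp up to the factor $2^m$.

## 6. Conclusion

The convergence of Algorithm 1 rests on two properties of the number $\delta_k$: the gap is at most $G\delta_k$, and the cut leaves a margin of $\delta_k/2$ on each side. When the selected solutions are bounded, comparing volumes turns these properties into the theorem of Phuong and Tuy, with an explicit rate. Boundedness is automatic on a polytope, and on an unbounded polyhedron it is ensured by using basic solutions.
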